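# A comparison principle for the midpoint method on convex equations with an isotone, inverse-positive derivative

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the midpoint method for a solvable equation $F(x)=0$ in a Banach lattice, where $F$ is convex and its derivative is isotone and has a positive inverse. No Lipschitz condition is imposed. We prove that the method leaves invariant every order interval that is centred at the solution and has a subsolution as its lower end. On such an interval, its error is dominated by that of a monotone chord iteration. For $C^1$ systems in $\mathbb R^m$, we deduce convergence from every starting point. Among the third-order variants of Newton's method given by quadrature rules with finitely many nodes in $[0,1]$, only the midpoint method has the invariance property. Without isotonicity, every variant with positive weights, except Newton's method itself, can cycle in $\mathbb R^2$.

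*AMS classification:* 65J15; 65H10; 47H07

*Keywords:* Midpoint method; Global convergence; Convex operators; Banach lattices; Quadrature variants of Newton's method

## 1. Introduction

This note concerns the behaviour, far from the solution, of the midpoint method

$$y_n=x_n-F'(x_n)^{-1}F(x_n),\qquad z_n=\tfrac12(x_n+y_n),\qquad x_{n+1}=x_n-F'(z_n)^{-1}F(x_n) \tag{1}$$

for an equation $F(x)=0$. The method goes back to Traub [11] and has order three for smooth $F$. Chen and Argyros [4] treated it in Banach spaces with $F''$ Lipschitz. Ezquerro, Hernández and Salanova [5] showed that, as for Newton's method, a Lipschitz constant $K$ for $F'$ is enough, provided that $K\|F'(x_0)^{-1}\|\,\|y_0-x_0\|<0.3101\ldots$ Other semilocal criteria are given in [2].

Newton's method also has a theory that needs neither a Lipschitz constant nor a good starting point. It converges from every point of $\mathbb R^m$ if $F$ is $C^1$ and convex, has a zero, and satisfies $F'(x)^{-1}\geqslant0$ (see Baluev [3], Vandergraft [12] and [9, Section 13.3]). We ask whether (1) can follow Newton's method this far.

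The classical proof rests on the monotonicity of the iterates. So do the closest published results known to us for faster methods [1, 8, 10], which also require suitably chosen starting points. The iterates of (1), however, can cross the solution in either direction. For the Riccati equations studied in [7], where Newton's method converges from every stabilizing start, the result obtained there for (1) is local.

We find a substitute for monotonicity when $F'$ is also isotone. This is the additional hypothesis under which Newton's method has an increasing companion sequence [9, Section 13.3], and we borrow the idea of such a sequence. If $x^*$ is the solution and $F(a)\leqslant0$, we show that

$$|x_n-x^*|\leqslant x^*-a\quad\Longrightarrow\quad |x_{n+1}-x^*|\leqslant x^*-a. \tag{2}$$

In Section 2 we prove a stronger form of (2) and derive global convergence in $\mathbb R^m$. The Jacobians need not be M-matrices, the nonlinearity may couple the unknowns, and no uniform bound on $F'$ or its inverse is required. In Section 3 we show that (2) singles out (1) among the third-order quadrature variants of Newton's method, and that isotonicity cannot be omitted. We end with two examples.

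Throughout, $X$ is a real Banach lattice, with lattice operations $\vee$, $\wedge$, $|x|$ and $x^+=x\vee0$, and $Y$ is a real Banach space ordered by a closed convex cone $Y_+$. For a linear operator, $A\geqslant0$ means that $A$ maps positive elements to positive elements. Writing $A^{-1}\geqslant0$ includes the existence of a bounded inverse. We order $\mathbb R^m$ componentwise and put $\mathbf 1=(1,\dots,1)$.

## 2. Convergence theorems

Let $F:X\to Y$ have a Gâteaux derivative $F'(x)\in\mathscr L(X,Y)$ at every point, and let $F(x^*)=0$. Our conditions are, for all $x,u\in X$:

(c$_1$) $F(u)\geqslant F(x)+F'(x)(u-x)$;

(c$_2$) $F'(x)^{-1}\geqslant0$;

(c$_3$) $F'(x)\leqslant F'(u)$ whenever $x\leqslant u$.

By (c$_2$), sequence (1) is always defined. We call $a$ a *subsolution* if $F(a)\leqslant0$. In that case $F'(x^*)(a-x^*)\leqslant0$ by (c$_1$), so $a\leqslant x^*$. In particular, the zero is unique.

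In the proofs of the lemmas and theorems of this section we translate so that $x^*=0$, and write $x,y,z,w$ for $x_n,y_n,z_n,x_{n+1}$.

We first compare a midpoint step with the Newton step from the same point.

**Lemma 2.1.** *Under* (c$_1$) *and* (c$_2$), *we have $|x_{n+1}-x^*|\leqslant y_n-x^*$.*

**Proof.** Two applications of (c$_1$) give $[F'(z)-F'(x)](z-x)\geqslant0$. Hence

$$F'(z)(y-w)=[F'(z)-F'(x)](y-x)\geqslant0.$$

Again by (c$_1$),

$$F'(z)z\geqslant F(z)\geqslant F(x)+F'(x)(z-x)=\tfrac12F(x),$$

so that $F'(z)(y+w)=2F'(z)z-F(x)\geqslant0$. Now (c$_2$) yields $-y\leqslant w\leqslant y$. □

Next we compare it with a chord step from a subsolution. The choice $B=F'(x_n\vee y_n)$ is always admissible below, so the lemma contains (2).

**Lemma 2.2.** *Assume* (c$_1$)–(c$_3$). *Let $a$ be a subsolution with $|x_n-x^*|\leqslant x^*-a$. Let $B\in\mathscr L(X,Y)$ satisfy $B^{-1}\geqslant0$ and $B\geqslant F'(x_n\vee y_n)$. Then $a'=a-B^{-1}F(a)$ is a subsolution, $a'\geqslant a$, and*

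$$|x_{n+1}-x^*|\leqslant x^*-a'.$$

**Proof.** Put $v=-a$ and $T=I-B^{-1}F$. Then $|x|\leqslant v$, $T(0)=0$ and $T(a)=a'\geqslant a$. By Lemma 2.1, $y\geqslant0$. Condition (c$_1$) gives

$$T(k)\leqslant T(h)+T'(h)(k-h),\qquad h,k\in X. \tag{3}$$

By (c$_3$), $T'(h)=B^{-1}(B-F'(h))$ decreases as $h$ increases, and it is positive for $h\leqslant x\vee y$. By (3), $T$ is therefore increasing on the set $\{h:h\leqslant x\vee y\}$, which contains $x$, $z$ and $0$.

Let $D=T'(z)\geqslant0$ and $\Phi(h)=T(x)+D(h-x)$. The last equation of (1) says that $\Phi(w)=w$. We claim that

$$|h|\leqslant v\wedge y\quad\Longrightarrow\quad T(a)\leqslant\Phi(h)\leqslant-T(a). \tag{4}$$

For the lower bound, let $k=x\wedge z$. Since $a\leqslant x$ and $a\leqslant0\leqslant y$, we have $a\leqslant k$. Thus

$$T(x)-T(a)\geqslant T(k)-T(a)\geqslant T'(k)(k+v)\geqslant D(k+v).$$

It follows that

$$\Phi(h)-T(a)\geqslant D(k-x+v+h)=D\big[(v+h)\wedge(z-x+v+h)\big].$$

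The element in brackets is positive, because $v+h\geqslant0$ and

$$2(z-x+v+h)=(y+h)+(v+h)+(v-x)\geqslant0.$$

For the upper bound, let $u=z\wedge0$. Then $T(u)\leqslant0$ and $T'(u)\geqslant D$. Moreover, $2u=(x+y)\wedge0$ is an upper bound for both $x-v$ and $h-v$. Using (3) twice at $u$, we get

$$T(x)+T(a)\leqslant2T(u)+T'(u)(x-v-2u)\leqslant D(x-v-2u).$$

Hence $\Phi(h)+T(a)\leqslant D(h-v-2u)\leqslant0$, and (4) is proved.

We apply (4) to the truncation $h=(w\wedge v)\vee(-v)$. By Lemma 2.1, $|h|=|w|\wedge v\leqslant v\wedge y$. With $e=|w-h|=(|w|-v)^+$, we obtain

$$|w|=|\Phi(h)+D(w-h)|\leqslant-a'+De\leqslant v+De. \tag{5}$$

Since $De\geqslant0$, this implies $e\leqslant De$. On the other hand,

$$(I-D)^{-1}=F'(z)^{-1}B=I+F'(z)^{-1}(B-F'(z))\geqslant0.$$

Therefore $e=0$, and (5) gives $|w|\leqslant-a'$.

In particular, $a'\leqslant0\leqslant x\vee y$, and so

$$F(a')\leqslant F(a)+F'(a')(a'-a)\leqslant F(a)+B(a'-a)=0.\qquad\square$$

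One operator $B$ can serve for all the steps, which leads to the comparison principle.

**Theorem 2.3.** *Let $F$ satisfy* (c$_1$)–(c$_3$) *and have a zero $x^*$. Let $a_0$ be a subsolution, put $v=x^*-a_0$, and suppose that $|x_0-x^*|\leqslant v$. Define*

$$A=F'(a_0),\qquad b=x^*+A^{-1}F'(x^*+v)v.$$

*Take any $B\in\mathscr L(X,Y)$ with $B^{-1}\geqslant0$ and $B\geqslant F'(b)$, for instance $B=F'(b)$. Then the chord iterates $a_{n+1}=a_n-B^{-1}F(a_n)$ increase, and sequence* (1) *satisfies*

$$|x_n-x^*|\leqslant x^*-a_n\leqslant P^nv,\qquad n\geqslant0, \tag{6}$$

*where $P=I-B^{-1}A$ has spectral radius less than one. In particular, $x_n\to x^*$ in norm.*

**Proof.** Let $\Delta=F'(v)-A\geqslant0$, so that $b=v+A^{-1}\Delta v$. Suppose that $|x|\leqslant v$. Then $-\Delta\leqslant F'(x)-F'(0)\leqslant\Delta$. Since $y\geqslant0$ and $F(x)\geqslant F'(0)x$, we have

$$Ay\leqslant F'(x)y=F'(x)x-F(x)\leqslant[F'(x)-F'(0)]x\leqslant\Delta v.$$

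Thus $y\leqslant A^{-1}\Delta v$ and $x\vee y\leqslant b$. Lemma 2.2 now shows, by induction, that the $a_n$ are increasing subsolutions and that $|x_n|\leqslant-a_n\leqslant v$.

Put $v_n=-a_n\geqslant0$. From

$$0\geqslant F(a_n)+F'(a_n)v_n\geqslant F(a_n)+Av_n$$

we get $v_{n+1}\leqslant Pv_n$. As $P=B^{-1}(B-A)\geqslant0$, (6) follows.

The last step is a lattice form of the regular splitting theorem [13]. The operator $R=(I-P)^{-1}=I+A^{-1}(B-A)$ satisfies $R\geqslant I$ and $PR=R-I\leqslant R$. Hence

$$0\leqslant(n+1)P^n\leqslant\sum_{k=0}^nP^kR=(I-P^{n+1})R^2\leqslant R^2.$$

So $\|P^n\|\leqslant\|R\|^2/(n+1)<1$ for large $n$, and the spectral radius of $P$ is less than one. □

The hypothesis on $x_0$ can be checked without knowing $x^*$. It holds if $a_0\leqslant x_0$ and both $a_0$ and $\frac12(a_0+x_0)$ are subsolutions. In particular, we may take $x_0=a_0$. Then every midpoint iterate is, in the lattice order, at least as accurate as the chord iterate with the same index.

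**Corollary 2.4.**

(i) *Let $Y$ be a Banach lattice, and let $F$ satisfy* (c$_1$)–(c$_3$) *and have a zero. If $F'(x)\geqslant A_0$ for all $x$, where $A_0\in\mathscr L(X,Y)$ and $A_0^{-1}\geqslant0$, then* (1) *converges to the zero from every $x_0\in X$.*

(ii) *Let $X=Y=C(S)$, with $S$ compact, and let $F=I-T$ satisfy* (c$_1$) *and* (c$_3$). *If $T'(x)\geqslant0$ and $\|T'(x)\|\leqslant q<1$ for all $x$, then $F$ has a zero $x^*$ and, for every $x_0$,*

$$\|x_{n+1}-x^*\|\leqslant q\,\|x_n-x^*\|,\qquad n\geqslant0.$$

**Proof.** (i) Let $v=A_0^{-1}|A_0(x_0-x^*)|$. Then $|x_0-x^*|\leqslant v$ and

$$F(x^*-v)\leqslant-F'(x^*-v)v\leqslant-A_0v\leqslant0,$$

so Theorem 2.3 applies.

(ii) The map $T$ is a $q$-contraction, so $x^*$ exists, and (c$_2$) follows from the Neumann series. Let $r=\|x_n-x^*\|$ and $a=x^*-r$. Then $T(a)\geqslant x^*-qr\geqslant a$, and Lemma 2.2 applies with $B=I$ and $a'=T(a)$. □

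Newton's method does not satisfy (ii). Take $T(s)=q\min\{s+c,0\}$ on $\mathbb R$, with $0<c<1$ and the corner rounded off. A Newton step maps $-1$ to $qc/(1-q)$, while $x^*=0$.

In finite dimensions the lower bound $A_0$ is unnecessary. This needs a further argument, because a subsolution below $x_0$ may not exist. For $F(s,t)=(e^s-1-t,\ t)$, for instance, every subsolution has $t>-1$.

**Theorem 2.5.** *Let $F:\mathbb R^m\to\mathbb R^m$ be of class $C^1$, satisfy* (c$_1$)–(c$_3$), *and have a zero $x^*$. Then* (1) *converges to $x^*$ from every $x_0\in\mathbb R^m$.*

**Proof.** We use induction on $m$. For this purpose we allow the target $Y$ to be any $m$-dimensional space whose cone $Y_+$ is finitely generated and spans $Y$. Such a cone is closed and has an interior point $c$.

By (c$_2$), all components of $F'(0)^{-1}c$ are strictly positive. For $v=\varepsilon F'(0)^{-1}c$ we have $F(-v)=-\varepsilon c+o(\varepsilon)$. We fix $\varepsilon>0$ so small that $-v$ is a subsolution.

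Let $d$ be a cluster point of the unit vectors

$$d_k=\frac{F'(-k\mathbf 1)^{-1}c}{\|F'(-k\mathbf 1)^{-1}c\|}\geqslant0.$$

For fixed $x$ and large $k$, (c$_3$) gives $F'(x)d_k\geqslant F'(-k\mathbf 1)d_k\geqslant0$. Hence $d\geqslant0$, $d\neq0$, and

$$F'(x)d\geqslant0\qquad\text{for all }x. \tag{7}$$

By (c$_1$) and (7), $-v-td$ is a subsolution for every $t\geqslant0$. In view of Theorem 2.3, it suffices to find $n$ and $t\geqslant0$ with

$$|x_n|\leqslant v+td. \tag{8}$$

This is immediate if no component of $d$ vanishes, and in particular if $m=1$.

Otherwise, let $E$ be the space of vectors that vanish wherever $d$ does. For $x\leqslant u$, the matrix $N=I-F'(u)^{-1}F'(x)$ is nonnegative, and $Nd\leqslant d$ by (7). Thus $NE\subseteq E$, and a comparison of dimensions gives $F'(x)E=F'(u)E$. Any two points have a common upper bound, so $W=F'(x)E$ does not depend on $x$. By integration, $F(x+h)-F(x)\in W$ for $h\in E$. Consequently $F$ induces a $C^1$ map

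$$\bar F:\mathbb R^m/E\to Y/W,\qquad\bar F(0)=0.$$

We identify $\mathbb R^m/E$ with the space of those coordinates in which $d$ vanishes. We order $Y/W$ by the image of $Y_+$, which is again finitely generated and spanning. The derivative of $\bar F$ and its inverse are induced by $F'$ and its inverse. Positive elements and ordered pairs in the quotients lift to positive elements and ordered pairs. Hence $\bar F$ satisfies (c$_1$)–(c$_3$), and the classes $\bar x_n$ form a midpoint sequence for $\bar F$.

By the induction hypothesis, $\bar x_n\to0$. So, for some $n$, (8) holds in the coordinates where $d$ vanishes. A large $t$ takes care of the others. □

The convergence obtained above is eventually fast. Lemma 2.1 gives $\|x_{n+1}-x^*\|\leqslant\|y_n-x^*\|$, so the usual estimates for a Newton step apply. The convergence is Q-superlinear if $F'$ is norm continuous at $x^*$, and Q-quadratic if $F'$ is Lipschitz near $x^*$. For smooth $F$, the known local order three is reached.

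## 3. Two characterizations

Take finitely many distinct nodes $\theta_i\in[0,1]$ and nonzero real weights $\omega_i$ with $\sum\omega_i=1$. With $y_n$ as in (1), the corresponding quadrature variant of Newton's method is

$$x_{n+1}=x_n-\Big[\sum_i\omega_iF'\big(x_n+\theta_i(y_n-x_n)\big)\Big]^{-1}F(x_n). \tag{9}$$

For smooth $F$, it has order three when the rule is exact for linear functions [6], that is, when

$$\sum_i\omega_i\theta_i=\tfrac12. \tag{10}$$

This includes the trapezoidal, Simpson and Gauss rules.

We say that the rule has the *invariance property* if (2) holds, whenever the step (9) is defined, for every $m$, every $C^\infty$ map $F:\mathbb R^m\to\mathbb R^m$ that satisfies (c$_1$)–(c$_3$) and has a zero, and every subsolution $a$.

**Theorem 3.1.** *A rule satisfying* (10) *has the invariance property if and only if it is the midpoint rule.*

**Proof.** Sufficiency is Lemma 2.2. For necessity, put $p(t)=\sum_{\theta_i\leqslant t}\omega_i$. By (10), $\int_0^1p(t)\,dt=\frac12$.

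Denote components by superscripts, and consider the systems

$$F^1(x)=x^1,\qquad F^{j+1}(x)=x^{j+1}-\tau_j(x^j),\quad1\leqslant j<m.$$

Here each $\tau_j$ is smooth, concave and nondecreasing, with $\tau_j(0)=0$ and $\tau_j(-1)=-1$. The Jacobian is the identity minus a nonnegative, strictly lower triangular matrix. Conditions (c$_1$)–(c$_3$) hold, step (9) is defined, $x^*=0$, and $-\mathbf 1$ is a subsolution.

Let $x$ be a point with $|x|\leqslant\mathbf 1$, let $y$ be its Newton iterate, and let $w$ be its iterate under (9). The invariance property requires $|w|\leqslant\mathbf 1$. We have $y^1=w^1=0$ and

$$y^{j+1}=\tau_j(x^j)+\tau_j'(x^j)(y^j-x^j),$$

$$w^{j+1}=\tau_j(x^j)+\sum_i\omega_i\tau_j'\big(x^j+\theta_i(y^j-x^j)\big)\,(w^j-x^j).$$

We shall use piecewise linear functions $\tau_j$ whose corners avoid $-1$, $0$ and the points of evaluation. Convolution with a smooth, even probability density of small support makes them admissible without changing the computation.

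Choose $1=t_0>t_1>\dots>t_k>0$, where $t_1,\dots,t_k$ are not nodes. For $j\leqslant k$, take

$$x^j=-1,\qquad\tau_j(s)=\min\Big\{\frac{t_{j-1}}{t_j}(s+1)-1,\ 0\Big\}.$$

The point $-1+\theta/t_{j-1}$ lies to the left of the corner of $\tau_j$ exactly when $\theta<t_j$. By induction,

$$y^{j+1}=-1+\frac1{t_j},\qquad w^{j+1}=-1+\frac{p(t_1)\cdots p(t_j)}{t_j},\qquad j\leqslant k. \tag{11}$$

With $k=1$ and $m=2$, we obtain $0\leqslant p(t)\leqslant2t$ for every $t\in(0,1)$ that is not a node. In particular, $0$ is not a node. Fix $\varepsilon>0$ smaller than all the nodes.

Suppose that $p$ has a constant value $\gamma\in[0,1)$ on an interval $(\alpha,\beta)$ free of nodes, with $\frac12<\alpha<\beta<1$. Choose $k$ with $\gamma^k<\varepsilon(2\alpha-1)$, and take $t_1,\dots,t_k$ in this interval. Let $m=k+2$, $x^{k+1}=1$, $x^{k+2}=0$ and

$$\tau_{k+1}(s)=\min\{s,c\},\qquad c=1-\varepsilon(2-1/t_k)\in(0,1).$$

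All the quadrature points $1-\theta_i(2-1/t_k)$ lie to the left of $c$. Therefore (11) gives

$$w^{k+2}=c+w^{k+1}-1=-1+\frac{\gamma^k-\varepsilon(2t_k-1)}{t_k}<-1,$$

a contradiction.

Thus, apart from finitely many points, $p\geqslant0$ on $(0,\frac12)$ and $p\geqslant1$ on $(\frac12,1)$. Since $p$ has integral $\frac12$, both inequalities are equalities. So $\frac12$ is the only node. □

Theorem 3.1 concerns property (2), and does not assert that other rules diverge under (c$_1$)–(c$_3$). If (c$_3$) is removed, convergence itself is lost, and Newton's method is the only variant with positive weights that retains it.

**Theorem 3.2.** *Consider a rule with positive weights, other than the rule with the single node $0$. There is a $C^\infty$ map $F:\mathbb R^2\to\mathbb R^2$ that has a zero and satisfies* (c$_1$) *and* (c$_2$), *and for which* (9) *has a cycle of period two. For the midpoint rule, the cycle can be taken to be attracting.*

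**Proof.** Let $\lambda\in(0,1]$ be the total weight of the nonzero nodes, and let $L\geqslant2$. For $(s,t)\in\mathbb R^2$, write $\xi=(s+t)/(2L)$ and $\delta=(s-t)/2$. Define

$$\ell_1=6(\xi-1)+(2+3/\lambda)(\delta+1),\qquad\ell_2=2s-3,\qquad\ell_3=2\lambda(\xi-1)+\delta-1.$$

Let $\varphi$ be the convolution of $\max\{\ell_1,\ell_2,\ell_3\}$ with a smooth, even probability density. Once $L$ is fixed, we take its support so small that $\varphi$ agrees with the maximum near the finitely many points used below. Put

$$F(s,t)=(\varphi(s,t),\ \varphi(t,s)).$$

The function $\varphi$ is convex. Its gradient is a convex combination of the $\nabla\ell_i$, so $\partial_t\varphi\leqslant0$ and $\partial_s\varphi+\partial_t\varphi\geqslant2\lambda/L$. Hence $F'$ is everywhere a strictly diagonally dominant M-matrix, (c$_1$) and (c$_2$) hold, and $F$ has a zero on the diagonal.

Take $x_0=(1,-1)$. The values of $(\ell_1,\ell_2,\ell_3)$ are $(6/\lambda-2,\,-1,\,-2\lambda)$ at $(1,-1)$ and $(-6,\,-5,\,-2-2\lambda)$ at $(-1,1)$. The strict maxima are $\ell_1$ and $\ell_3$, respectively. It follows that

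$$F(x_0)=(6/\lambda-2,\ -2-2\lambda),\qquad F'(x_0)(2,-2)=(4+6/\lambda,\ -2),\qquad y_0=(L-1,L+1).$$

At $x_0+\theta(y_0-x_0)$, and at its mirror image in the diagonal, we have $\xi=\theta$ and $|\delta|\leqslant1$. There $\ell_1$ and $\ell_3$ are bounded independently of $L$, while $\ell_2\geqslant2\theta L-5$. For large $L$, therefore, $F'=2I$ at the quadrature points of all the nonzero nodes.

The matrix in (9) is then $(1-\lambda)F'(x_0)+2\lambda I$, and it maps $(2,-2)$ to $F(x_0)$. Thus $x_1=(-1,1)$. The iteration commutes with the interchange of coordinates, so $x_2=x_0$.

For the midpoint rule, $\lambda=1$ and we may take $L=6$. Indeed, $(\ell_1,\ell_2,\ell_3)=(2,3,-2)$ at $z_0=(3,3)$. Near $x_0$ the iteration is $x\mapsto x-\frac12F(x)$. Its composition with the interchange of coordinates fixes $x_0$ and has derivative

$$\begin{pmatrix}1/6&2/3\\-1/2&1\end{pmatrix}.$$

This matrix has trace $7/6$ and determinant $1/2$, so both eigenvalues have modulus $1/\sqrt2$. The cycle is attracting. □

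For the midpoint method, dimension two is the least possible here, since in one variable (c$_3$) follows from (c$_1$).

## 4. Examples

Our first example is a coupled system whose derivative is not Lipschitz. Let

$$\psi(t)=\int_0^t\min\{\sqrt{s^+},1\}\,ds,\qquad A=\begin{pmatrix}5&-4&1\\-4&6&-4\\1&-4&5\end{pmatrix},\qquad Q=\begin{pmatrix}1&1&0\\0&1&1\end{pmatrix}.$$

For $g\in\mathbb R^3$, put $F(x)=Ax+Q^{\mathsf T}\psi(Qx)-g$, with $\psi$ acting componentwise. Conditions (c$_1$) and (c$_3$) follow from the convexity of $\psi$ and from $Q\geqslant0$. Moreover, $A\leqslant F'(x)\leqslant B=A+Q^{\mathsf T}Q$, and

$$A^{-1}=\frac18\begin{pmatrix}7&8&5\\8&12&8\\5&8&7\end{pmatrix},\qquad B^{-1}=\frac1{190}\begin{pmatrix}39&15&1\\15&35&15\\1&15&39\end{pmatrix}.$$

As in the proof of Theorem 2.3, $P=I-B^{-1}A$ has spectral radius less than one. Since $0\leqslant I-B^{-1}F'(x)\leqslant P$, the Neumann series gives (c$_2$). The same bound shows that some iterate of $I-B^{-1}F$ is a contraction, so $F$ has a zero.

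By Theorem 2.5, the midpoint method converges for every $g$ and every $x_0$. No Jacobian of this system is an M-matrix. For $g=0$, the derivative is not Lipschitz in any neighbourhood of the solution $x^*=0$, so the theorems of [4, 5] do not apply from any starting point.

As a second example, consider the Hammerstein equation $x=g+H\tau(x)$ in $L^r(0,1)$, $1\leqslant r<\infty$. Let $H$ be a positive linear operator of spectral radius less than one, and let $\tau\in C^1(\mathbb R)$ be concave, with $0\leqslant\tau'\leqslant1$. The operator $F(x)=x-g-H\tau(x)$ is Gâteaux differentiable, satisfies (c$_1$) and (c$_3$), and obeys $I-H\leqslant F'(x)\leqslant I$. The preceding argument gives (c$_2$) and a solution.

By Corollary 2.4(i), method (1) converges from every $x_0\in L^r(0,1)$. If $x_0\leqslant g+H\tau(x_0)$, Theorem 2.3 applies with $a_0=x_0$ and $B=I$. Each midpoint iterate is then, almost everywhere, at least as close to the solution as the Picard iterate with the same index.
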